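# Sharp Worst Case Complexity of Deterministic Direct Search with Well-Conditioned Polling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Directional direct search with a quadratic sufficient decrease condition brings the gradient norm of a smooth function of $n$ variables below $\epsilon$ in $\mathcal O(n^2\epsilon^{-2})$ function evaluations. We prove that no deterministic way of choosing the polling directions, their order, and the step size updates improves this bound by more than a factor of order $\log n$, even if the choice uses every function value computed so far.

The result concerns methods without a search step whose polling sets consist of unit vectors and are uniformly well conditioned. An example is an arbitrary orthonormal basis and its negative, chosen anew at each iteration. It holds for all $n$ above a constant and all small $\epsilon$, provided that the Lipschitz constant of the gradient and the initial optimality gap are not too small relative to the parameters of the method.

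We also show that the logarithmic gain can be achieved. For standard parameter choices, the optimal order in this class is therefore $n^2\epsilon^{-2}/\log n$. With a fixed basis and its negative it is $n^2\epsilon^{-2}$, whatever deterministic ordering is used.

**Keywords:** derivative-free optimization, direct search, worst case complexity, lower bounds, sufficient decrease

## 1 Introduction

A direct-search method of directional type minimizes $f:\mathbb R^n\to\mathbb R$ by polling, that is, by trying steps of a common length along the directions of a positive spanning set. It moves when a step decreases $f$ sufficiently, and shortens the steps when none does [10]. Vicente [15] proved that such methods reach $\|\nabla f(x_k)\|\le\epsilon$ within $\mathcal O(n^2\epsilon^{-2})$ evaluations when $\nabla f$ is Lipschitz continuous and $f$ is bounded below. This bound has become the reference against which other direct-search methods are measured [6]. In particular, the theoretical case for polling at random rests on comparing it with the $\mathcal O(n\epsilon^{-2})$ bound of Gratton, Royer, Vicente, and Zhang [8].

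That comparison is between two upper bounds. The discussion of sharpness in [15] is limited to $n=1$ and uses the example of [2]. Dodangeh, Vicente, and Zhang [4] showed that the factor through which a polling set enters the bound, its cardinality divided by its squared cosine measure, is always at least of order $n^2$. This limits what the argument of [15] can give, but it does not bound the cost of a method from below. General lower bounds do not settle the matter either. Xia and Yuan [18] and Peng, Tang, and Jia [14] prove that $\Omega(n\epsilon^{-2})$ function values are needed when $n$ is large relative to $\epsilon^{-2}$, and finite differences attain this order. For the exponent of $\epsilon$ in fixed dimension, see [12].

Rigid implementations are easy to slow down. On a linear function with gradient $2\epsilon(1,\dots,1)/\sqrt n$, each iteration of coordinate search gains $\mathcal O(\epsilon^2/n)$, so complete polling pays the full $n^2$. But this example is defeated by trying the last successful direction first and not expanding the step, or by aligning a direction with a simplex gradient. Practical methods do reorder and rotate their directions using past function values [3, 7]. Since one poll supplies enough values to estimate a gradient, one might expect some such strategy to save a factor of $n$.

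We prove that none does. The table gives the worst case number of evaluations for the forcing function $ct^2$. Its first two rows refer to deterministic methods with no search step and well-conditioned sets of unit directions (Assumption 2.1). They hold for large $n$ and small $\epsilon$, when the Lipschitz constant is at least a constant multiple of $c$ and the optimality gap is at least a constant multiple of $c\alpha_0^2$, where $\alpha_0$ is the initial step size. Corollary 4.1 gives the precise statement.

| Method | Evaluations |
|---|---|
| Fixed basis and its negative, any ordering | $\Theta(n^2\epsilon^{-2})$ |
| Best adaptive choice of sets, ordering, and updates | $\Theta(n^2\epsilon^{-2}/\log n)$ |
| Probabilistic descent [8], finite differences [14] | $\mathcal O(n\epsilon^{-2})$ |

The gap between deterministic polling and probabilistic descent is thus a property of the methods themselves. The dimension is not required to grow with $1/\epsilon$.

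The cause lies in the step size rule. Function values sampled at a spacing of order $\epsilon\sqrt{\log n/n}$ can miss a gradient of norm $\epsilon$ altogether. The method may refine its spacing only after a whole poll has failed, and one barely successful direction, placed late in the poll, prevents this. The work consists of showing that such successes can be granted indefinitely, against any strategy, while remaining consistent with a smooth function.

We use a resisting oracle [11] and fit a function to its answers by interpolation, as Drori and Shamir [5] did for stochastic gradient descent. The iterates follow a discrete analogue of Whitney's arc of critical points along which a function is not constant [17]. Our selection of this path by conditional expectations is an online form of the local lemma, in the spirit of [13].

Section 2 describes the methods. The lower bound is proved in Section 3 and the matching upper bound in Section 4. Section 5 discusses consequences and limitations. Norms are Euclidean unless indicated otherwise, and $t_+=\max\{t,0\}$.

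## 2 Direct-search algorithmic framework

We consider the algorithm of [15] with an empty search step and forcing function $ct^p$, where $c>0$ and $p\ge2$. An unrestricted search step has to be excluded, since it could run a finite-difference gradient method.

**Algorithm 2.1 (Direct search by polling)**

**Initialization.** Take $x_0\in\mathbb R^n$, $\alpha_0>0$, $0<\beta_1\le\beta_2<1$, and $\gamma\ge1$.

**For** $k=0,1,2,\dots$

1. **Poll step.** Select and order a positive spanning set $D_k$. Evaluate $f(x_k+\alpha_kd)$ for $d\in D_k$, in that order, until a value below $f(x_k)-c\alpha_k^p$ is found. If one is found, the iteration is successful and that point becomes $x_{k+1}$. Otherwise $x_{k+1}=x_k$.
2. **Step size update.** Select $\alpha_{k+1}\in[\alpha_k,\gamma\alpha_k]$ after a success and $\alpha_{k+1}\in[\beta_1\alpha_k,\beta_2\alpha_k]$ after a failure.

A *deterministic rule* makes all these selections as arbitrary functions of the values observed so far. It may know $\epsilon$ and the constants of the problem class. We take it to be defined for every sequence of answers, extending it in any admissible way if necessary.

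**Assumption 2.1** *There is $\kappa\in(0,1]$ such that every $D_k$ consists of unit vectors at mutual distance at least $\kappa$ and, for every unit vector $v$,*

$$
\sum_{d\in D_k}(v^\top d)_+^2\ge\kappa,\qquad
\sum_{d\in D_k}(v^\top d)^2\le\frac1\kappa,\qquad
|\{d\in D_k:v^\top d\ge0\}|\ge\kappa n .
$$

Every maximal positive basis $[B\ \,{-B}]$ with unit columns and singular values of $B$ in $[1/\sigma,\sigma]$ qualifies, with $\kappa=1/(2\sigma^2)$. Assumption 2.1 implies $|D_k|\le n/\kappa$ and a cosine measure of at least $\kappa/\sqrt n$. Hence [15, Corollary 3.2] applies and gives $\mathcal O(n^{1+p/2}\epsilon^{-p})$ evaluations for $\epsilon<1$.

Let $\mathcal C(\nu,\Delta)$ be the class of functions on $\mathbb R^n$ with $\nu$-Lipschitz gradient and $f(x_0)-\inf f\le\Delta$. Put $\bar c=c\alpha_0^{p-2}$. We will need the extension theorem of Wells [16], with the explicit formula of Azagra, Le Gruyer, and Mudarra [1].

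**Theorem 2.1** *Let $Y\subset\mathbb R^n$ be finite, and let $\phi:Y\to\mathbb R$ and $G:Y\to\mathbb R^n$ satisfy, for all $z,z'\in Y$,*

$$
\phi(z')\le\phi(z)+\tfrac12(G(z)+G(z'))^\top(z'-z)+\tfrac\nu4\|z'-z\|^2-\tfrac1{4\nu}\|G(z')-G(z)\|^2 .
$$

*Let $q(x)=\min_{z\in Y}\{\phi(z)+G(z)^\top(x-z)+\frac\nu2\|x-z\|^2\}$. Then*

$$
f=\operatorname{conv}\left(q+\tfrac\nu2\|\cdot\|^2\right)-\tfrac\nu2\|\cdot\|^2,
$$

*where $\operatorname{conv}$ denotes the convex envelope, has a $\nu$-Lipschitz gradient and satisfies $f=\phi$ and $\nabla f=G$ on $Y$.*

The hypothesis holds whenever

$$
\begin{gathered}
|\phi(z)-\phi(z')|\le\tfrac{\nu}{16}\|z-z'\|^2,\qquad
|G(z)^\top(z'-z)|\le\tfrac{\nu}{16}\|z-z'\|^2,\\
\|G(z)-G(z')\|\le\tfrac{\nu}{16}\|z-z'\| .
\end{gathered}\tag{1}
$$

Moreover, $\min q+\frac\nu2\|\cdot\|^2$ is a convex minorant of $q+\frac\nu2\|\cdot\|^2$. Therefore

$$
\inf f\ \ge\ \min_{z\in Y}\left\{\phi(z)-\frac{\|G(z)\|^2}{2\nu}\right\}. \tag{2}
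$$

## 3 Worst case complexity: the lower bound

Fix a deterministic rule obeying Assumption 2.1. In this section $C$ denotes positive constants depending only on $\kappa,\beta_1,\beta_2,\gamma,p$, and $n$ is assumed large in terms of the same quantities. We first let a randomized oracle invent the function values. We then select one of its runs and fit a function to it.

*Stage* $j$ consists of the iterations performed after exactly $j$ successes. These iterations share a center $y_j$, with $y_0=x_0$, and the last of them produces the step $s_j=y_{j+1}-y_j$. The *points of stage* $j$ are all its poll points, evaluated or not. We also count $x_0$ as a point of stage $0$. Points of different stages are regarded as distinct even if they coincide. Let $\mathcal F_j$ be the history at the start of stage $j$, and call $h(z)=e_1^\top z$ the *height* of $z$.

Set

$$
\begin{gathered}
K_1=1/\beta_1,\qquad K_2=2\gamma K_1,\qquad K=3\gamma K_2,\qquad m=\lceil(140K)^2\rceil+1,\\
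\kappa_0=\min\{\kappa,1-\beta_2\},\qquad R=\kappa_0/(7\sqrt m).
\end{gathered}
$$

A further constant $r\in(0,R/2]$ will be fixed after Lemma 3.1. During stage $j$, the oracle will keep the step size at or above the *floor*

$$
a_j=\max\{a,\,a_0e^{-j/n}\},\qquad\text{where}\quad 0<a\le\frac{\alpha_0}{\sqrt n}\le a_0\le\frac{\alpha_0}{K}.
$$

The numbers $a$ and $a_0$ are chosen later, and no constant depends on them. Floors of stages at most $2m+2$ apart are within a factor $2$ of each other. Floors of stages at most $n$ apart are within a factor $3$.

At stage $j$, the points and centers of stages $j-m,\dots,j-1$ are *recent*. A poll point is *stale* if its distance to some recent point is less than $ra_j$. It is *eligible* if it is not stale and its distance to every recent center is at least $Ra_j$. We use the same words for the corresponding directions.

**The oracle.** Start with $\phi(x_0)=v_0=0$. Consider a poll of stage $j$ with step size $\alpha$.

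1. If $\alpha>K_2a_j$, the poll fails. Otherwise we call it *live*. A live poll succeeds if $\alpha<K_1a_j$, and a fair coin decides its outcome otherwise.
2. If the poll succeeds, draw the accepted direction as follows. Let $D^+$ be the set of eligible directions with $h(d)\ge0$. Give each $d\in D^+$ probability $\kappa h(d)/(2\sqrt n)$. Spread the remaining probability uniformly over the last $\lceil|D^+|/2\rceil$ elements of $D^+$ in the polling order.
3. Assign the values $\phi$. The accepted point receives $v_{j+1}=v_j-2c\alpha^p$. A stale point receives the value of a nearest recent point. Every other point receives $v_j$.

Recent points have values at least $v_j$, so only the accepted point passes the decrease test. The update rule gives

$$
\alpha\ge a_j,\qquad \alpha\le Ka_j\ \text{ if }j\ge1,\qquad a_j\le\|s_j\|\le K_2a_j,\qquad h(s_j)\ge0. \tag{3}
$$

Step sizes decrease geometrically within a stage, so a stage has at most $Cn\log n$ points. Two points of the same poll are at least $\kappa\alpha$ apart, and two polls of the same stage have radii differing by at least $(1-\beta_2)a_j$. Hence

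$$
\text{distinct points of stage } j \text{ are at least } \kappa_0a_j \text{ apart.} \tag{4}
$$

The first lemma shows, by induction on the stages, that the oracle always has many directions to choose from.

**Lemma 3.1** *A live poll has at most $M$ ineligible directions, where $M\ge1$ is a constant independent of $r$.*

**Proof.** By (4), each recent center is within $Ra_j$ of at most one point of the poll. This accounts for at most $m$ directions, including any made stale by $x_0$.

Suppose that $y_j+\alpha d$ is within $ra_j$ of a poll point $y_i+\alpha'd'$ of a recent stage $i$, and let $w=y_j-y_i$. By (3) and the eligibility of $y_j$,

$$
Ra_j\le\|w\|\le mKa_j .
$$

Thus $\alpha'\le(m+2)Ka_j$, which leaves at most $C$ polls of stage $i$. Since $\|\alpha'd'-\alpha d-w\|<Ra_j/2$, at least one of $d,d'$ has an inner product with $w/\|w\|$ of absolute value at least $R/(4(m+2)K)$. By Assumption 2.1, a polling set contains at most $C$ such directions. By (4), each recent point makes at most one point of the current poll stale. Summing over the recent stages completes the proof. ■

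We now fix

$$
\eta=\sqrt{\kappa/(3M)},\qquad r=\frac{\min\{R,\eta/2\}}{2m}.
$$

For large $n$ we have $|D^+|\ge\kappa n-M\ge\kappa n/2$. By the Cauchy–Schwarz inequality, the probabilities $\kappa h(d)/(2\sqrt n)$ add up to at most $1/2$. A successful poll therefore costs at least $\kappa n/4$ evaluations with probability at least $1/2$.

The vector of all the probabilities in step 2 has norm at most $C/\sqrt n$. Using Assumption 2.1 once more, we obtain for every $\mathcal F_j$-measurable $v$ with $\|v\|\le1$

$$
|\mathbb E[v^\top s_j\mid\mathcal F_j]|\le\frac{Ca_j}{\sqrt n},\qquad
\mathbb E[(v^\top s_j)^2\mid\mathcal F_j]\le\frac{Ca_j^2}{\sqrt n}. \tag{5}
$$

These estimates keep the centers away from any given point.

**Lemma 3.2** *There is a constant $\omega\in(0,1)$ with the following property. If $z$ is $\mathcal F_j$-measurable and $m-1\le\ell\le\omega n$, then*

$$
\mathbb P\left(\|y_{j+\ell}-z\|\le a_j\sqrt\ell/12\ \middle|\ \mathcal F_j\right)\le n^{-5}.
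$$

**Proof.** Rescale so that $a_j=3$. Then $1\le\|s_i\|\le K$ for $j\le i<j+\ell$, and the distance in the statement is $b=\sqrt\ell/4$.

Let $X_i=-u_i^\top s_i$, where $u_i$ is $\mathcal F_i$-measurable and $\|u_i\|\le1$. For $\lambda>0$ and $|x|\le K$ we have $e^{\lambda x}\le1+\lambda x+x^2e^{\lambda K}/K^2$ and $\lambda\le e^{\lambda K}/K$. Thus (5) gives

$$
\mathbb E[e^{\lambda X_i}\mid\mathcal F_i]\le\exp(C_0e^{\lambda K}/\sqrt n)
$$

for a constant $C_0\ge1$. Choose $\omega$ so that $4eKC_0\sqrt\omega\le1/e$, and take $e^{\lambda K}=b\sqrt n/(KC_0\ell)$. For a sum over at most $\ell$ consecutive stages, Markov's inequality yields

$$
\mathbb P\Big(\sum X_i\ge b\ \Big|\ \mathcal F_j\Big)\le\left(4eKC_0\sqrt{\ell/n}\right)^{\sqrt\ell/(4K)}\le n^{-7}.
$$

To check the last inequality, note that for $\ell\le\sqrt n$ the base is at most $n^{-1/5}$ and the exponent is at least $35$. For $\ell>\sqrt n$ the base is at most $1/e$ and the exponent is at least $n^{1/4}/(4K)$.

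Put $w_i=y_i-z$. Apply the estimate to the $\ell$ sums ending at stage $j+\ell-1$, with $u_i=w_i/\|w_i\|$ (or $u_i=0$ if $w_i=0$). Apply it also to the full sum with $u_i=w_i/(2b)$ if $\|w_i\|\le2b$ and $u_i=0$ otherwise. With probability at least $1-n^{-5}$, all these sums are less than $b$.

Suppose that this happens and that $\|w_{j+\ell}\|\le b$. For the first choice of $u_i$ we have $\|w_{i+1}\|\ge\|w_i\|-X_i$. Hence $\|w_i\|\le2b$ for all $j\le i<j+\ell$. The second choice then gives

$$
\|w_{j+\ell}\|^2\ge\sum_i\|s_i\|^2+2\sum_iw_i^\top s_i\ge\ell-4b^2=12b^2,
$$

a contradiction. ■

Over more than $n$ stages we rely on a drift in height instead. The rule can try to block this drift by evaluating high points early, so that they are stale when needed. However, the oracle can accept such a point when it first appears.

**Lemma 3.3** *There is a constant $\zeta\in(0,1]$ such that, for every $j$,*

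$$
\mathbb P\left(h(y_{j+n})-h(y_j)<\zeta\sqrt n\,a_j\ \middle|\ \mathcal F_j\right)\le e^{-\sqrt n/C}.
$$

**Proof.** Let $k=j+2m+1$. We first show that

$$
\mathbb E[h(y_{k+1})-h(y_j)\mid\mathcal F_j]\ge\frac{a_j}{C\sqrt n}. \tag{6}
$$

Define the *mass* of a set of directions as the sum of $h(d)_+^2$ over the set. At a live poll of stage $i$, the conditional expected gain in height is at least $\kappa a_i/(4\sqrt n)$ times the mass of the eligible directions. Gains are never negative. So it suffices to find an event of probability at least $1/C$ on which some live poll of stages $j,\dots,k$ has eligible mass at least $1/C$.

Consider the event that all coins tossed in these stages indicate failure and that

$$
\|y_k-y_i\|>4Ka_i\qquad\text{for }k-2m\le i\le k-m. \tag{7}
$$

At most $C$ coins are tossed, so by Lemma 3.2 this event has probability at least $1/C$. On it, each of these stages $i$ ends with a step size below $K_1a_i$. Consequently all polls of stages $j+1,\dots,k$ are live.

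Take a poll of stage $k$. Its total mass is at least $\kappa$. By (4), at most $m$ of its points are within $3Ra_k$ of a recent center. Since recent centers are no higher than $y_k$, the corresponding directions have $h(d)\le3R$. Their mass is at most $9mR^2\le\kappa/3$.

If the eligible mass is at least $\kappa/3$, we are done. Otherwise, Lemma 3.1 gives a stale point $z_0$ whose direction has $h(d)\ge\eta$ and whose distance to every recent center exceeds $3Ra_k$.

As long as $z_t$ is stale, let $z_{t+1}$ be a point that makes it stale. Each link lowers the stage by at least $1$ and at most $m$. While the stage of $z_t$ exceeds $k-m$, we have

$$
\|z_{t+1}-z_0\|\le2mra_k\le\min\{R,\eta/2\}\,a_k .
$$

If $z_{t+1}$ belonged to a stage $i\le k-m$, then (3) would give $\|y_k-y_i\|\le3Ka_i$, contrary to (7). The chain therefore ends at a point $z_*$ that is not stale and belongs to a stage $i>k-m$.

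This point is eligible. Its distance to the centers $y_{k-m},\dots,y_{i-1}$ is at least $2Ra_k\ge Ra_i$, and (7) takes care of the earlier centers that are recent at stage $i$. Also,

$$
h(z_*)-h(y_i)\ge h(z_*)-h(y_k)\ge\eta a_k/2 .
$$

Hence the direction of $z_*$ has height at least $\eta/(2K)$, and its poll is live. This proves (6).

Now take $N=\lfloor n/(2m+2)\rfloor$ consecutive groups of $2m+2$ stages, starting at stage $j$. The gain $H$ of each group lies in $[0,\bar H]$, where $\bar H=(2m+2)K_2a_j$. By (6), its conditional mean is at least $\mu=a_j/(C\sqrt n)$. Since $e^{-H/\bar H}\le1-H/(2\bar H)$, Markov's inequality bounds the probability of a total gain below $N\mu/4$ by $e^{-N\mu/(4\bar H)}$. The lemma follows. ■

Set $a_0=4\alpha_0/(\zeta\sqrt n)$, which lies in the allowed range for large $n$. The preceding estimates concern windows of at most $n$ stages. We next make them hold in all windows at once.

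**Lemma 3.4** *There is an infinite run of the oracle with the following properties.*

(a) *If $z,z'$ are points of stages $j$ and $k\ge j+m$, then*

$$
\|z-z'\|\ge Ka_j,\qquad \sum_{i=j}^ka_i^2\le C\|z-z'\|^2 .
$$

(b) *Any $n$ consecutive stages use at least $\kappa n^2/16$ evaluations.*

**Proof.** For $m\le\ell\le n$, put $\ell'=\min\{\ell-1,\lfloor\omega n\rfloor\}$. Let $A_j$ be the event that at least one of the following occurs:

- $\|y_{j+\ell}-z\|\le a_j\sqrt{\ell'}/36$ for some point $z$ of stage $j$ and some $m\le\ell\le n$;
- $h(y_{j+n})-h(y_j)<\zeta\sqrt n\,a_j$;
- fewer than $n/4$ of the stages $j,\dots,j+n-1$ cost at least $\kappa n/4$ evaluations.

The event $A_j$ is determined by $\mathcal F_{j+n}$. We bound the first possibility by applying Lemma 3.2 to the last $\ell'$ steps and taking a union bound. We bound the second by Lemma 3.3 and the third by Azuma's inequality. Together these give $\mathbb P(A_j\mid\mathcal F_j)\le n^{-2}$ for every history.

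Define

$$
\Phi_k=\sum_{j=(k-n)_+}^{k}(1+1/n)^{j+n-k}\,\mathbb P(A_j\mid\mathcal F_k).
$$

Then $\Phi_0<1$ and

$$
\mathbb E[\Phi_{k+1}\mid\mathcal F_k]\le\frac{n}{n+1}\Phi_k+\frac{e}{n^2}.
$$

Whenever $\Phi_k<1$, some outcome of stage $k$ therefore has $\Phi_{k+1}<1$. Select such an outcome at every stage. The indicator of $A_j$ is a term of $\Phi_{j+n}$, so no $A_j$ occurs. This proves (b).

For (a), suppose first that $\ell=k-j\le n$. By (3),

$$
\|z-z'\|\ge a_j\left(\sqrt{\ell'}/36-K\right)\ge a_j\sqrt{\ell'}/72,
$$

which gives both inequalities.

Suppose now that $k-j>n$, and let $t=\lfloor(k-j)/n\rfloor$. Each of $z,z'$ is within $\zeta\sqrt n\,a_j/4$ of its center. For stage $0$ this follows from the choice of $a_0$, and for later stages from (3). Hence

$$
h(z')-h(z)\ge\frac{\zeta\sqrt n}{2}\sum_{i=0}^{t-1}a_{j+in}.
$$

This is at least $Ka_j$. Since the floors are nonincreasing, its square is at least $(\zeta^2/8)\sum_{i=j}^ka_i^2$. ■

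Fix this run. The rule may have placed points of different stages arbitrarily close together, as one does to compute a finite difference. The next lemma shows that such groups are small and carry a single value.

**Lemma 3.5** *The points can be partitioned into clusters with the following properties.*

(a) *A cluster has fewer than $2m$ points, their stages differ by less than $m$, and their values are equal.*

(b) *If $z,z'$ belong to different clusters and to stages $j\le k$, then*

$$
(k-j+1)a^2\le\sum_{i=j}^ka_i^2\le C\|z-z'\|^2,\qquad
|\phi(z)-\phi(z')|\le C\bar c\,\|z-z'\|^2. \tag{8}
$$

**Proof.** Let $z$ be a point of stage $j$, and let $U_z$ be the ball of radius $Ra_j$ around it. By Lemma 3.4(a), the points in $U_z$ have stages differing from $j$ by less than $m$. By (4), there is at most one from each stage. Thus $U_z$ contains fewer than $2m$ points.

Put $r'=2^{-2m-1}r$. We claim that $\|z-z'\|<r'a_j$ implies $\phi(z)=\phi(z')$.

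Consider any two points with different values whose distance is less than $r$ times the floor of the later one. By (4) and Lemma 3.4(a), their stages are different and less than $m$ apart. The later point is then stale, and it inherited its value from a nearest recent point. Replace it by that point. The new pair still has different values, its distance has at most doubled, and its larger stage has decreased.

If the claim failed, we could perform this replacement $2m$ times, starting from $z,z'$, without leaving $U_z$. That is impossible, because only $2m-1$ stages can be represented in $U_z$.

Link two points when their distance is less than $r'$ times the smaller of their floors. Let the clusters be the connected components. A connected set of at most $2m$ points containing $z$ lies in $U_z$. Together with the claim, this proves (a).

The first part of (8) follows from Lemma 3.4(a) if $k-j\ge m$, and from the absence of a link otherwise.

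For the second part, follow the chain of inheritance from $z$. Its first $m$ links cannot leave $U_z$, so the chain ends at a stage later than $j-m$. Hence $\phi(z)=v_i$ for some $j-m<i\le j+1$, and likewise for $z'$ with $k$ in place of $j$. Since $\|s_i\|\le Ka_i\le\alpha_0$,

$$
|\phi(z)-\phi(z')|\le\sum_{i=(j-m)_+}^{k}2c\|s_i\|^p\le C\bar c\sum_{i=j}^ka_i^2 .
$$

The first part of (8) completes the proof. ■

So far no gradient has been mentioned. We now choose one that the sampled values could not have detected. Define

$$
\tau=\begin{cases}1/\sqrt n&\text{if }D_k=[B\ \,{-B}]\text{ for one fixed }B\in\mathbb R^{n\times n},\\[2pt] \sqrt{\log n/n}&\text{otherwise.}\end{cases} \tag{9}
$$

In the first case the polling order may still change freely.

**Lemma 3.6** *There are vectors $g(z)$ with $1/2<\|g(z)\|\le1$ such that, for all points $z,z'$,*

$$
\|g(z)-g(z')\|\le\frac{C\tau}{a}\|z-z'\|,\qquad
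|g(z)^\top(z'-z)|\le\frac{C\tau}{a}\|z-z'\|^2 .
$$

**Proof.** For a cluster $\Gamma$, let $j(\Gamma)$ be its first stage. Let $P_\Gamma$ be the orthogonal projection onto the span of the differences of its points. We will find vectors $u_j$ such that

$$
1/\sqrt2\le\|u_j\|\le1,\qquad\|u_j-u_k\|\le2\sqrt{|j-k|/n}, \tag{10}
$$

and, for all $z\in\Gamma$ and $z'\notin\Gamma$,

$$
\|P_\Gamma u_{j(\Gamma)}\|\le C\tau,\qquad
|u_{j(\Gamma)}^\top(z'-z)|\le\frac{C\tau}{a}\|z-z'\|^2. \tag{11}
$$

Given these vectors, put $g(z)=(I-P_\Gamma)u_{j(\Gamma)}$ for $z\in\Gamma$. The bounds on its norm hold for large $n$. For two points of the same cluster, both left-hand sides in the lemma vanish. For points of different clusters and of stages $j,k$, (8) gives

$$
1\le\sqrt{|j-k|+1}\le C\|z-z'\|/a. \tag{12}
$$

Both inequalities then follow from (10)–(12), Lemma 3.5(a), and $1/\sqrt n\le\tau$.

*Varying sets.* For each integer $t\ge0$, form a list of unit vectors. Include the normalized nonzero differences of points whose stages are within $3n$ of $tn$. Include also an orthonormal basis of the range of $P_\Gamma$ for every cluster meeting those stages. The list has at most $n^5$ elements.

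For a fixed unit vector $w$, a uniformly random unit vector $u$ satisfies $\mathbb P(|u^\top w|>4\tau)\le2n^{-8}$. We can thus choose a unit vector $u_{tn}$ whose inner products with the whole list are at most $4\tau$ in absolute value. Choose signs successively so that $u_{tn}^\top u_{(t+1)n}\ge0$, and define the other $u_j$ by linear interpolation in $j$.

This gives (10) and the first part of (11). If the stages of $z,z'$ differ by at most $n$, then $|u_{j(\Gamma)}^\top(z'-z)|\le4\tau\|z-z'\|$, and (12) gives the second part. If they differ by more than $n$, then (12) gives $1\le C\tau\|z-z'\|/a$, and the Cauchy–Schwarz inequality suffices.

*Fixed basis.* By Assumption 2.1, the singular values of $B$ lie in $[\sqrt\kappa,1/\sqrt\kappa]$. Take all $u_j$ equal to $u=B^{-\top}\mathbf 1/\|B^{-\top}\mathbf 1\|$. If $w=B\xi$ and $\xi$ has at most $s$ nonzero entries, then

$$
|u^\top w|\le\frac{\|\xi\|_1}{\sqrt{\kappa n}}\le\frac{\sqrt s\,\|w\|}{\kappa\sqrt n}.
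$$

This applies with $s=3m$ to every $w$ in the range of $P_\Gamma$, and with $s=|j-k|+2$ to $w=z'-z$. In view of (12), we obtain (11). ■

We can now state the main result.

**Theorem 3.1** *There are constants $C_*\ge1$ and $n_0$, depending only on $\kappa,\beta_1,\beta_2,\gamma$ and $p\ge2$, with the following property. Suppose that*

$$
n\ge n_0,\qquad \nu\ge C_*c\,\alpha_0^{p-2},\qquad \Delta\ge C_*c\,\alpha_0^p,\qquad
0<\epsilon\le\frac{\min\{\nu\alpha_0,\sqrt{\nu\Delta}\}}{C_*\sqrt{\log n}} . \tag{13}
$$

*Consider Algorithm 2.1 with any deterministic rule obeying Assumption 2.1, and let $\tau$ be given by (9). Then there is $f\in\mathcal C(\nu,\Delta)$ on which the algorithm performs at least*

$$
N_\epsilon=\frac{\Delta}{C_*c}\left(\frac{\nu}{\tau\epsilon}\right)^p
$$

*iterations and at least $\kappa nN_\epsilon/16$ evaluations before it evaluates any point with $\|\nabla f\|\le\epsilon$.*

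**Proof.** Take $a=C_1\tau\epsilon/\nu$, where $C_1$ is a large constant, and then take $C_*$ large in terms of $C_1$. By (13), $a\le\alpha_0/\sqrt n$, as required.

Use the run of Lemma 3.4. Let $J$ be the largest multiple of $n$ with $2cK^pa^pJ\le\Delta/2$. Since $na^p\le\alpha_0^p$ and $\Delta\ge C_*c\alpha_0^p$, we have $J\ge n$. Therefore

$$
J\ge\frac{\Delta}{8cK^pa^p}\ge N_\epsilon .
$$

Let $Y$ consist of the points of stages $0,\dots,J-1$. Give them the values $\phi$ and the gradients $G=2\epsilon g$. Coinciding points lie in the same cluster, so they receive the same data. By Lemmas 3.5 and 3.6, the inequalities in (1) hold with $\nu/16$ replaced by

$$
C(\bar c+\tau\epsilon/a)\le C\nu\,(1/C_*+1/C_1)\le\nu/16 .
$$

Theorem 2.1 provides an interpolating function $f$ with a $\nu$-Lipschitz gradient. Using (2) and $na_0^p\le C\alpha_0^p$, we obtain

$$
f(x_0)-\inf f\le2cK^p\sum_{j<J}a_j^p+\frac{2\epsilon^2}{\nu}
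\le\frac\Delta2+Cc\,\alpha_0^p+\frac{2\epsilon^2}{\nu}\le\Delta .
$$

The rule is deterministic, so its first $J$ stages on $f$ reproduce the selected run. By Lemma 3.4(b), they use at least $\kappa nJ/16$ evaluations. At every point of these stages, $\|\nabla f\|=2\epsilon\|g\|>\epsilon$. ■

## 4 Worst case complexity: a matching upper bound

The set $[Q\ \,{-Q}]$ has cosine measure $1/\sqrt n$ for every orthogonal $Q$. Nevertheless, a short list of such sets can do better on most iterations, because the gradient changes too slowly to be unfavorable to all of them. This permits a deterministic version of the counting used for probabilistic descent in [8]. Put

$$
W=\lfloor n^{3/8}\rfloor,\qquad\theta=\tfrac14\sqrt{\log n/n}.
$$

**Lemma 4.1** *For all sufficiently large $n$ there are orthogonal matrices $Q_0,\dots,Q_{W-1}$ with the following property. For every unit vector $g$, at least $3W/4$ of the indices $i$ satisfy*

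$$
\|Q_i^\top w\|_\infty>\theta/2\qquad\text{whenever }\|w-g\|\le W\theta/4 .
$$

**Proof.** Call $Q$ *poor* for a unit vector $g'$ if fewer than $n^{3/4}$ entries of $Q^\top g'$ have absolute value at least $\theta$.

If $Q$ is Haar distributed, then $Q^\top g'$ has the law of $\xi/\|\xi\|$, with $\xi$ standard Gaussian. We have $\|\xi\|\le2\sqrt n$ except with probability $e^{-n/2}$. For large $n$, each entry of $\xi$ exceeds $\frac12\sqrt{\log n}$ in absolute value with probability at least $n^{-1/7}$. By Chernoff's bound, $Q$ is poor with probability at most $\exp(-n^{3/4})$.

Draw $W$ matrices independently. The probability that more than $W/4$ of them are poor for $g'$ is at most $2^W\exp(-Wn^{3/4}/4)$. The unit sphere has a $\theta$-net with at most $(3/\theta)^n\le e^{n\log n}$ elements, whereas $Wn^{3/4}$ is of order $n^{9/8}$. Hence some list has at most $W/4$ poor matrices for every element of the net.

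Given $g$, take $g'$ in the net with $\|g-g'\|\le\theta$. If $\|w-g\|\le W\theta/4$, then $\|w-g'\|<W\theta/2$. On the other hand, if $Q_i$ is not poor for $g'$ and $\|Q_i^\top w\|_\infty\le\theta/2$, then $\|w-g'\|\ge n^{3/8}\theta/2$. These two inequalities are incompatible. ■

**Theorem 4.1** *Let $n$ and the matrices $Q_i$ be as in Lemma 4.1, and let $p\ge2$. Run Algorithm 2.1 with $D_k=[Q_{k\bmod W}\ \,{-Q_{k\bmod W}}]$ in any order, doubling the step size after each success and halving it after each failure. Let $f\in\mathcal C(\nu,\Delta)$ and $0<\epsilon\le\nu\alpha_0$. Let $\bar\alpha$ be the number of the form $2^{-i}\alpha_0$ satisfying*

$$
\frac{\theta\epsilon}{8(\nu+\bar c)}<\bar\alpha\le\frac{\theta\epsilon}{4(\nu+\bar c)} .
$$

*Then an iterate with $\|\nabla f(x_k)\|\le\epsilon$ is reached within*

$$
\frac{8\Delta}{c\,\bar\alpha^{\,p}}+2\log_2\frac{\alpha_0}{\bar\alpha}+W \tag{14}
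$$

*iterations, each of which uses at most $2n$ evaluations.*

**Proof.** Suppose that $\|\nabla f(x_k)\|>\epsilon$ during the first $T$ cycles of $W$ iterations. Put $S=\Delta/(c\bar\alpha^p)$. Call a cycle *long* if its successful step sizes add up to more than $W\bar\alpha$. By convexity of $t^p$, a long cycle decreases $f$ by at least $cW\bar\alpha^p$. Long cycles therefore contain at most $S$ iterations in total.

In any other cycle, the gradient stays within $\nu W\bar\alpha\le W\theta\epsilon/4$ of its initial value, whose norm exceeds $\epsilon$. By Lemma 4.1, at least $3W/4$ of its iterations have a direction $d\in D_k$ with $-\nabla f(x_k)^\top d>\theta\epsilon/2$.

A failure with $\alpha_k\le\bar\alpha\le\alpha_0$ implies, for every $d\in D_k$,

$$
-\nabla f(x_k)^\top d\le\tfrac\nu2\alpha_k+c\alpha_k^{p-1}\le\theta\epsilon/4 .
$$

Hence the number $U$ of failures with $\alpha_k\le\bar\alpha$ is at most $TW/4+S$.

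Each success with $\alpha_k<\bar\alpha$ reverses a distinct one of these failures, so there are at most $U$ such successes. There are at most $S$ successes with $\alpha_k\ge\bar\alpha$. Consequently there are at most $S+\log_2(\alpha_0/\bar\alpha)$ failures with $\alpha_k>\bar\alpha$. Adding the four counts gives

$$
TW\le2U+2S+\log_2(\alpha_0/\bar\alpha)\le TW/2+4S+\log_2(\alpha_0/\bar\alpha),
$$

and (14) follows. ■

Combining the two theorems determines the optimal order.

**Corollary 4.1** *Let $p=2$, $\kappa\le1/2$, $\beta_1\le1/2\le\beta_2$, and $\gamma\ge2$. Assume (13), with $n_0$ large enough for Lemma 4.1. Among all deterministic rules for Algorithm 2.1 obeying Assumption 2.1, the smallest worst case number of evaluations needed on $\mathcal C(\nu,\Delta)$ to reach $\|\nabla f(x_k)\|\le\epsilon$ is*

$$
\Theta\left(\frac{n^2}{\log n}\cdot\frac{\nu^2\Delta}{c\,\epsilon^2}\right),
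$$

*with constants depending only on $\kappa,\beta_1,\beta_2,\gamma$.*

*If $\epsilon<1$, every such rule that polls a fixed set $[B\ \,{-B}]$, with $B\in\mathbb R^{n\times n}$, has worst case cost $\Theta(n^2\epsilon^{-2})$. Here the constants depend also on $c,\alpha_0,\nu,\Delta$.*

**Proof.** Both lower bounds come from Theorem 3.1. The rule of Theorem 4.1 is admissible for the stated parameters. By (13), we have $c\le\nu$ and $\Delta/(c\bar\alpha^2)\ge(\alpha_0/\bar\alpha)^2\ge n$. The first term of (14) therefore dominates, which gives the first upper bound. The second is [15, Corollary 3.2]. ■

## 5 Final remarks

The oracle assigns values to all poll points, and at most one point of each poll passes the decrease test. Theorem 3.1 therefore holds unchanged for complete polling. Its bound on iterations also limits what parallel polling can achieve. Under its hypotheses with $p=2$, a method that evaluates each poll in one parallel round still needs $\Omega(n\epsilon^{-2}/\log n)$ rounds, whereas parallel finite differences need $\mathcal O(\epsilon^{-2})$.

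The exponent $p/\min(p-1,1)$ of $1/\epsilon$ in [15] is attained for every $p>1$. Theorem 3.1 covers $p\ge2$. For $1<p<2$ and small $\epsilon$, take a convex function of one coordinate that has slope $-2\epsilon$ until it has decreased by $\Delta/2$ and then flattens. A success requires $c\alpha^p<2\epsilon\alpha$, so it gains less than $2\epsilon(2\epsilon/c)^{1/(p-1)}$. The preference for $p=2$ is thus not an artifact of the analysis. All our hard functions depend on $\epsilon$, which is consistent with the asymptotic refinement for a fixed function in [9].

Several cases remain outside the lower bound. It does not cover randomized rules, directions of unequal lengths, or sets that violate Assumption 2.1, such as the minimal positive basis with uniform angles in high dimension. For $p=2$, it also leaves open whether an adaptive rule can do better when $c$ is large compared with $\nu$. We have made no attempt to reduce $n_0$ or $C_*$, and the matrices of Lemma 4.1 are shown to exist but are not given explicitly.
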